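# A Short Proof of the Strong Convergence of the Accelerated Halpern Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Sakurai and Iiduka added a conjugate-gradient-type direction to the Halpern algorithm for a nonexpansive mapping that has a fixed point in a real Hilbert space. They proved that the iterates converge strongly to the fixed point nearest to the initial point. This paper gives a short proof of their theorem from the contraction principle and one elementary inequality. We compare each iterate with two stationary points and add the two estimates, so that the unknown term cancels. The proof needs neither asymptotic regularity, nor weak convergence, nor Banach limits. As in the original theorem, the anchoring parameters tend to zero, have a divergent sum, and have bounded variation. The momentum parameters need only be of smaller order than the anchoring parameters, and the original boundedness assumption on the residuals is not needed.

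**Keywords** Browder approximant · fixed point · Halpern algorithm · Lyapunov function · nonexpansive mapping · strong convergence

**Mathematics Subject Classification (2020)** 47H09 · 47H10 · 47J26 · 65K05

## 1 Introduction

The *Halpern algorithm* [5] approximates the fixed point of a nonexpansive mapping $T$ that is nearest to a given point. Its strong convergence in a Hilbert space, under conditions (C1)–(C3) below, is due to Wittmann [13], [1, Theorem 30.1]. Sakurai and Iiduka [11] added a momentum term modeled on *conjugate gradient methods* and extended the convergence theorem to the resulting algorithm [11, Theorem 3.1].

The proofs of such theorems that we know of follow two routes. The first uses *weak compactness* to locate the weak cluster points of the iterates $x_n$ [1,11,13]. The second compares the iterates with *Browder's approximants* [2], with the help of Banach limits [10,12] or without them [3,6,7,14]. Both routes begin by establishing *asymptotic regularity*, that is, $\|x_n-T(x_n)\|\to0$. They use it to determine the asymptotic sign of an error term, and then insert that sign into a second recursion.

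Our contribution is a proof of [11, Theorem 3.1] in which this error term is cancelled rather than estimated. One inequality, applied twice with the roles of the points exchanged, produces the term with opposite signs. A weighted sum of the two estimates leaves a difference of consecutive terms of a bounded sequence, and this difference can be absorbed into a Lyapunov function. Asymptotic regularity never has to be proved. The same inequality gives the one fact that we need about Browder's approximants, by an argument that goes back to Halpern [5].

Section 2 fixes the notation and proves the inequality. Section 3 states the algorithm and proves the theorem. Section 4 compares the proof with earlier ones and identifies the ideas taken from them.

## 2 Mathematical Preliminaries

Throughout, $H$ is a real Hilbert space with norm $\|\cdot\|$, and $\mathbb N:=\{0,1,2,\dots\}$.

### 2.1 Fixed point problem

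We fix a mapping $T\colon H\to H$ that is *nonexpansive*, i.e.,
$$\|T(x)-T(y)\|\le\|x-y\|\quad(x,y\in H),$$
and assume that $\mathrm{Fix}(T):=\{x\in H\colon T(x)=x\}$ is nonempty. The point of $\mathrm{Fix}(T)$ nearest to $x_0\in H$ is written $P_{\mathrm{Fix}(T)}(x_0)$. Its existence and uniqueness will be obtained in Lemma 3.1.

### 2.2 The Halpern algorithm and Browder's approximants

With the origin as anchor, a Halpern step has the form $x_{n+1}=(1-t_n)T(x_n)$. Its implicit counterpart is
$$z_s=(1-s)T(z_s)\quad(s\in(0,1)).\tag{1}$$
Since $(1-s)T$ is a contraction, (1) has exactly one solution $z_s$, called a *Browder approximant*. This follows from the only theorem that we quote.

**Proposition 2.1** (Banach's contraction principle) *A mapping of $H$ into itself with Lipschitz constant less than $1$ has a unique fixed point.*

The explicit and implicit equations both have the form $x=(1-t)y$, so the following inequality applies to both.

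**Proposition 2.2** *Let $y,v\in H$, $t\in[0,1]$, and $x=(1-t)y$. Then*
$$\|x-v\|^2\le(1-t)\|y-v\|^2+t\left(\|v\|^2-\|x\|^2\right).\tag{2}$$

*Proof* Expanding the squares gives
$$\|x-v\|^2=(1-t)\|y-v\|^2+t\|v\|^2-t(1-t)\|y\|^2,$$
and $(1-t)\|y\|^2\ge\|x\|^2$. □

## 3 Convergence of the accelerated Halpern algorithm

The algorithm of Sakurai and Iiduka is as follows.

**Algorithm 3.1** [11, Algorithm 3.1] *The data are $\mu\in(0,1]$, $\alpha>0$, $x_0\in H$, $(\alpha_n)_{n\in\mathbb N}\subset(0,1)$, and $(\beta_n)_{n\in\mathbb N}\subset[0,\infty)$. Starting from $d_0:=(T(x_0)-x_0)/\alpha$, define, for $n\in\mathbb N$,*
$$\begin{cases}
d_{n+1}:=\dfrac1\alpha\left(T(x_n)-x_n\right)+\beta_nd_n,\\[4pt]
y_n:=x_n+\alpha d_{n+1},\\[2pt]
x_{n+1}:=\mu\alpha_nx_0+(1-\mu\alpha_n)y_n.
\end{cases}$$

**Assumption 3.1** *The parameters obey*
$$\text{(C1)}\ \lim_{n\to\infty}\alpha_n=0,\qquad \text{(C2)}\ \sum_{n=0}^\infty\alpha_n=\infty,\qquad \text{(C3)}\ \sum_{n=0}^\infty|\alpha_{n+1}-\alpha_n|<\infty,$$
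$$\text{(C4}'\text{)}\ \lim_{n\to\infty}\frac{\beta_n}{\alpha_n}=0.$$

**Theorem 3.1** *Let $T\colon H\to H$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$. If Assumption 3.1 holds, then the iterates of Algorithm 3.1 satisfy $\|x_n-P_{\mathrm{Fix}(T)}(x_0)\|\to0$.*

The hypotheses of [11, Theorem 3.1] are (C1)–(C3) together with

- (C4) $\beta_n\le\alpha_n^2$ $(n\in\mathbb N)$;
- (C5) $(T(x_n)-x_n)_{n\in\mathbb N}$ is bounded.

Since (C1) and (C4) imply (C4′), Theorem 3.1 contains that result and shows that (C5) is redundant. The case $\beta_n\equiv0$, $\mu=1$ is Wittmann's theorem for mappings defined on $H$.

### 3.1 Proof of Theorem 3.1

Replacing $T$ by $T(\,\cdot+x_0)-x_0$ translates $x_n$ and $y_n$ by $-x_0$ and leaves $d_n$ unchanged. We may therefore assume that $x_0=0$. With $t_n:=\mu\alpha_n$ and $e_n:=\alpha\beta_nd_n$, the algorithm reads
$$x_{n+1}=(1-t_n)y_n,\qquad y_n=T(x_n)+e_n,\qquad \alpha d_{n+1}=T(x_n)-x_n+e_n.\tag{3}$$

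The first lemma is Browder's theorem [2], proved by Halpern's method [5].

**Lemma 3.1** *The set $\mathrm{Fix}(T)$ has a unique point $p$ of least norm, and $z_s\to p$ as $s\downarrow0$.*

*Proof* Let $z_0$ be any fixed point of $T$, so that (1) also holds for $s=0$. Given $0\le r<s<1$, define $t\in(0,1)$ by $1-s=(1-t)(1-r)$ and put $y:=(1-r)T(z_s)$. Then $z_s=(1-t)y$ and
$$\|y-z_r\|=(1-r)\|T(z_s)-T(z_r)\|\le\|z_s-z_r\|.$$
Apply (2) with $x=z_s$ and $v=z_r$, subtract $(1-t)\|z_s-z_r\|^2$, and divide by $t$. This gives
$$\|z_s-z_r\|^2\le\|z_r\|^2-\|z_s\|^2.\tag{4}$$
Thus, as $s\downarrow0$, the numbers $\|z_s\|^2$ are nondecreasing and bounded by $\|z_0\|^2$, so they converge. By (4), $z_s$ is then Cauchy, and by (1) its limit $p$ is a fixed point. Taking $r=0$ and $s\downarrow0$ in (4) gives $\|p\|^2+\|p-z_0\|^2\le\|z_0\|^2$ for every $z_0\in\mathrm{Fix}(T)$. □

The second lemma disposes of the momentum term.

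**Lemma 3.2** *Under Assumption 3.1, $(x_n)_{n\in\mathbb N}$ is bounded, $\|y_n-T(x_n)\|=o(t_n)$, and $\|x_{n+1}-T(x_n)\|\to0$.*

*Proof* By (C4′), there is $n_0$ such that $\beta_n\le t_n/6$ for all $n\ge n_0$. Choose $M\ge2\|p\|$ so large that
$$\|x_n-p\|\le M,\qquad\alpha\|d_n\|\le3M\tag{5}$$
holds for $n=n_0$. If (5) holds for some $n\ge n_0$, then $\|e_n\|\le t_nM/2$, and (3) gives
$$\begin{aligned}
\|x_{n+1}-p\|&\le t_n\|p\|+(1-t_n)\|x_n-p\|+\|e_n\|\le M,\\
\alpha\|d_{n+1}\|&\le2\|x_n-p\|+\|e_n\|\le3M.
\end{aligned}$$
So (5) holds for all $n\ge n_0$. Consequently $\|e_n\|=o(t_n)$, $(y_n)_{n\in\mathbb N}$ is bounded, and $x_{n+1}-T(x_n)=e_n-t_ny_n\to0$. □

*Proof of Theorem 3.1* Let $\varepsilon>0$. By Lemma 3.1, we can fix $s\in(0,1)$ such that $z:=z_s$ satisfies $\delta:=\|p\|^2-\|z\|^2<\varepsilon$. Consider the bounded sequences
$$a_n:=\|x_n-p\|^2,\qquad b_n:=\|x_n-z\|^2.$$
All $o$-terms below refer to $n\to\infty$ with $s$ fixed. Nonexpansivity and Lemma 3.2 give
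$$\|y_n-p\|^2\le a_n+o(t_n),\qquad\|T(z)-x_{n+1}\|^2\le b_n+o(1).$$

Apply (2) first to $x_{n+1}=(1-t_n)y_n$ with $v=p$, and then to $z=(1-s)T(z)$ with $v=x_{n+1}$:
$$a_{n+1}\le(1-t_n)a_n+t_n\left(\|p\|^2-\|x_{n+1}\|^2\right)+o(t_n),\tag{6}$$
$$b_{n+1}\le b_n+s\left(\|x_{n+1}\|^2-\|z\|^2\right)+o(1).\tag{7}$$
When $t_n/s$ times (7) is added to (6), the term $\|x_{n+1}\|^2$ cancels:
$$a_{n+1}\le(1-t_n)a_n+\frac{t_n}{s}(b_n-b_{n+1})+t_n\delta+o(t_n).\tag{8}$$

To absorb the difference $b_n-b_{n+1}$, put $B:=\sup_{n}b_n$ and
$$g_n:=t_nb_n+B\sum_{k\ge n}|t_{k+1}-t_k|.$$
Then $g_n\to0$ by (C1) and (C3), and
$$g_n-g_{n+1}=t_nb_n-t_{n+1}b_{n+1}+B|t_{n+1}-t_n|\ge t_n(b_n-b_{n+1}).$$
Hence (8) shows that $V_n:=a_n+g_n/s$ satisfies
$$V_{n+1}\le(1-t_n)V_n+t_n\left(\delta+\frac{g_n}{s}+o(1)\right).$$
The last bracket is at most $\varepsilon$ for all $n$ from some index $m$ on. For these $n$ we have $V_{n+1}-\varepsilon\le(1-t_n)(V_n-\varepsilon)$, and so
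$$a_{n+1}\le V_{n+1}\le\varepsilon+(V_m-\varepsilon)\prod_{k=m}^n(1-t_k).$$
The product tends to $0$ by (C2). Thus $\limsup_{n\to\infty}a_n\le\varepsilon$. Since $\varepsilon$ was arbitrary, $x_n\to p=P_{\mathrm{Fix}(T)}(0)$. □

Condition (C3) entered only through $g_n$. The theorem also holds if (C3) is replaced by Xu's condition $|\alpha_{n+1}-\alpha_n|=o(\alpha_n)$ [14]. In that case one takes $g_n:=t_nb_n$, for which $t_n(b_n-b_{n+1})=g_n-g_{n+1}+o(t_n)$, and the rest of the proof is unchanged.

## 4 Comparison with Earlier Proofs and Conclusion

The table lists the steps that each route takes after the iterates have been shown to be bounded. The middle column describes the shortest earlier route known to us that avoids the weak topology: Xu's argument [14] (see also [7]), combined with Halpern's proof of Browder's theorem. That route treats the Halpern algorithm itself, so it would still need an estimate such as Lemma 3.2 to reach Theorem 3.1.

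| Step | Weak compactness route [11] | Approximant route [5,14] | This paper |
|---|---|---|---|
| Identifying the limit | Convexity of $\mathrm{Fix}(T)$ and the variational inequality for the projection | Convergence of $z_s$ | Convergence of $z_s$ |
| Proving $\Vert x_n-T(x_n)\Vert\to0$ | Required | Required | Not needed |
| Handling the error term | Weakly convergent subsequence and Opial's lemma [9] | Comparison with $z_s$, then an iterated limit in $n$ and $s$ | Cancellation against (7) |
| Recursions to be solved | Two | Two | One |

Weak compactness has also been removed from the first route by proof mining [4], which yields quantitative versions but retains asymptotic regularity.

Several of our ingredients are due to others.

- Lemma 3.1 and its proof by monotonicity of $\|z_s\|$ belong to Browder [2] and Halpern [5].
- The closest earlier arguments are those of Shioji and Takahashi [12] and Saejung [10]. They derive inequalities of the type (7), and Saejung works with squared distances to the anchor, as in (6). They remove the difference of consecutive terms with a Banach limit, and then need asymptotic regularity to return to an ordinary upper limit. Kohlenbach and Leuştean [6] replaced the Banach limits by Cesàro means.
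- Absorbing such a difference into a small correction of a Lyapunov function is a form of summation by parts familiar from stochastic approximation [8].
- The concluding product estimate is the usual one; see, e.g., [14].

The step that we have not found in earlier work is the direct combination of (6) and (7) with weight $t_n/s$, which makes asymptotic regularity unnecessary. With it, the theorem of Sakurai and Iiduka follows from the contraction principle, one induction, and three applications of (2), under Assumption 3.1 and without (C5).
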